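# Selecting Regressors in Partially Linear Models when the Regression Function or the Design Is Rough

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study leave-one-out cross validation, minimised jointly over regressors, bandwidth and linear coefficients, in a partially linear time series model. The dimension is fixed, the regression function is bounded, and the design density is bounded above and below on a cube. Mixing coefficients and tails decay at a stretched exponential rate. The kernel is smooth, positive definite and reflected at the boundary.

A search confined to small bandwidths finds the nonparametric regressors consistently as soon as *either* the regression function *or* the design has some positive smoothness. The other may be merely measurable, and no selection rule can dispense with both. For a search with no upper limit on the bandwidth other than 1, we determine the set of smoothness indices in $[0,2]^2$ that guarantee consistency, apart from its boundary. Whenever our conditions for the first step hold, Monte Carlo cross validation with small construction sets then finds the linear regressors.

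KEY WORDS: Absolute regularity, bandwidth, consistency, cross validation, design smoothness, Monte Carlo CV.

## 1 Introduction

Consider a strictly stationary process $\eta_t=(Y_t,X_t,Z_t)$, with $X_t\in\mathbb R^P$ and $Z_t\in[0,1]^Q$, that follows the partially linear model
$$Y_t=X_t^T\theta+g(Z_t)+\epsilon_t,\qquad E(\epsilon_t|X_t,Z_t)=0. \tag{1}$$
Write $U_t=Y_t-X_t^T\theta$. The aim is to recover from $\eta_1,\dots,\eta_n$ the support $M_0$ of $\theta$ and the set $S_0$ described in the first assumption.

**A1** The function $g$ is bounded, measurable and not a.e. constant. The smallest set of coordinates of which it is a.e. a function is $S_0=\{1,\dots,q\}$.

Avramidis (2003, Theorem 1) states that leave-one-out cross validation recovers $S_0$, extending Cheng and Tong (1992) and Yao and Tong (1994). He assumes a Hölder function $g$, a Lipschitz design density, martingale difference errors, a root-$n$ consistent pilot estimator of $\theta$, and bandwidths tied to the Hölder exponent of $g$. Zhang (1991) and, for model (1), Gao and Tong (2004) let the criterion choose the bandwidth as well. Later work on kernel cross validation includes Hall, Li and Racine (2007), Ferraty and Hall (2014), and Manage, Wang and Wells (2026). To our knowledge, all selection results for these criteria require $g$ to be at least Hölder continuous.

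We remove that requirement, together with the pilot estimator and the martingale difference condition. Let $s$ and $\alpha$ in $[0,2]$ be the smoothness indices of $g$ and of the design, as defined in A5 below. Index zero means no smoothness. Under the standing assumptions A1–A4 we prove three things.

1. Cross validation over a range of small bandwidths is consistent whenever $s+\alpha>0$. The range does not depend on $s$, $\alpha$ or $q$.
2. When $s=\alpha=0$ and $Q\ge2$, no rule is consistent in all models.
3. Suppose that all bandwidths between a mild lower limit and 1 are searched. Put
$$p=\frac{s+\alpha}{2s+q},\qquad \lambda=\min\Big\{\frac1{q+5},\frac{1+\alpha}{2q+4+4\alpha}\Big\},\qquad \gamma=1-(q+1)\lambda .$$
Then cross validation is consistent if
$$\min\{2p,\ (4+2\alpha)\lambda\}>\gamma. \tag{2}$$
If the inequality is strictly reversed and $q<Q$, it fails in some model with independent observations and normal errors.

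For example, (2) holds for every bounded measurable $g$ when $\alpha>2q/(q+5)$. When $(1+\alpha)(q+1+2\alpha)<2q$, the full search can fail even for twice differentiable $g$. Informally, $n^{-\gamma}$ is the variance paid for one superfluous regressor. The left side of (2) describes what that regressor can gain by acting as a proxy for unresolved oscillations of $g$.

There is a price. Our conditions on mixing, tails, support and kernel are stronger than those of Avramidis (2003), and we do not decide the case of equality in (2).

That regularity of the design can replace regularity of the regression is familiar in conditional independence testing (Candès et al. 2018; Shah and Peters 2020). The second result above adapts the hardness argument of Shah and Peters; see Sutherland (2026) for pointwise impossibility in that problem. Our main new tool is Lemma 4, which compares two bias terms without expanding either.

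Section 2 treats the nonparametric regressors, Section 3 the converse results and Section 4 the linear regressors.

## 2 Consistency for the nonparametric regressors

Let $\kappa$ be a univariate kernel. For a nonempty $S\subseteq\{1,\dots,Q\}$ of size $k$, we use the reflected product kernel (Schuster 1985)
$$K_h(z,z')=\prod_{j\in S}\sum_{i\in\mathbb Z}\frac1h\Big\{\kappa\Big(\frac{z_j-z_j'+2i}h\Big)+\kappa\Big(\frac{z_j+z_j'+2i}h\Big)\Big\}.$$
For any series $V_t$, put
$$\tilde V_t=V_t-\sum_{i\ne t}K_h(Z_t,Z_i)V_i\Big/\sum_{i\neq t}K_h(Z_t,Z_i),$$
with $0/0=0$. Profiling out $\theta$ as in Speckman (1988) gives
$$CV(S,h)=\min_{\vartheta}\frac1n\sum_{t=1}^n(\tilde Y_t-\tilde X_t^T\vartheta)^2,\qquad \hat S=\arg\min_S\ \inf_{h\in\mathcal H_{|S|}}CV(S,h).$$
With $L_n=\exp(\sqrt{\log n})$, the undersmoothed and the full bandwidth ranges are
$$\text{(U)}\quad \mathcal H_k=\{h:L_n\le nh^k\le L_n^{3(Q-k+1)}\},\qquad \text{(F)}\quad\mathcal H_k=\{h:L_n\le nh^k\le n\}.$$

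Functions on the cube are extended to be even and 2-periodic in each coordinate. Their integrals and norms $\|\cdot\|$ refer to normalised Lebesgue measure and its $L^2$ space. We write $\Pi_N$ for the projection onto the functions $e^{i\pi j\cdot z}$ with $|j|_\infty\le N$.

The class $C^0$ consists of the bounded measurable functions. For $0<\alpha\le1$, $C^\alpha$ is the usual Hölder class. For $1<\alpha\le2$, the extension must have a gradient in $C^{\alpha-1}$, so that normal derivatives vanish on the boundary of the cube. The positive constants $c,C$ may change from line to line.

**A2** $Z_t$ has a density $f$ with $c\le f\le C$ on $[0,1]^Q$, and $\chi(z)=E(X_t|Z_t=z)$ is bounded. Also $\sigma^2=E\epsilon_t^2>0$, and $\Sigma=E\,\mathrm{Var}(X_t|Z_t)$ is positive definite.

**A3** The absolute regularity coefficients of $\{\eta_t\}$ satisfy $\beta(t)\le C\exp(-t^c)$, and $E\exp(|Y_t|^c+\|X_t\|^c)<\infty$. Also $\Pr(Z_{0,j}=Z_{t,j})=0$ for all $j$ and all $t\ne0$.

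**A4** $\kappa$ is an even probability density in the Schwartz class, with Fourier transform $\hat\kappa\ge0$.

**A5** For some $s,\alpha\in[0,2]$ we have $\|g-\Pi_Ng\|\le CN^{-s}$ for all $N\ge1$, and $f,\chi\in C^\alpha$.

The Gaussian kernel satisfies A4, as does the self-convolution of a smooth, even, compactly supported density. The condition on $g$ in A5 holds when $g\in C^s$. For $s=\alpha=0$, A5 adds nothing.

**Notation.** Fix $(S,h)$. Let $f_S$ be the marginal density of the coordinates in $S$, and let $K(u)=\prod_{j\in S}\kappa(u_j)$. For functions $\phi$ of $z_S$ define
$$T\phi(z)=\int K(u)\phi(z+hu)\,du=\int K_h(z,z')\phi(z')\,dz',\qquad D=Tf_S,\qquad W\phi=T(f_S\phi)/D .$$
When $V$ is $U$ or a coordinate of $X$, put $m^V(z)=E\{K_h(z,Z_t)V_t\}/D(z)$ and $e_t^V=V_t-m^V(Z_t)$. The functions $m^V$ are uniformly bounded, and we drop the superscript $U$. Set
$$d=g-m,\qquad v=(nh^k)^{-1}.$$
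For $S\supseteq S_0$ we have $m=Wg$, and we put
$$\Psi=\|T(f_Sd/D)\|+\|T(f_Smd/D)\|.$$
A subscript $f$ on a norm or inner product indicates the weight $f$.

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. We write $V\prec x$, or $V=O_\prec(x)$, if for every $A$ there is a $C$ such that, for large $n$ and with probability at least $1-n^{-A}$, we have $|V|\le(\log n)^Cx$ for all values of the parameters ($S,h,t,z$ and so on) simultaneously.

The sums to which we apply concentration bounds, and the bounds themselves, are Lipschitz in the continuous parameters with constants $O_\prec(n^C)$. Uniformity therefore follows from a union bound over a grid of polynomial size. Note that $v\le1/L_n$, which is eventually smaller than any negative power of $\log n$.

**Lemma 1** *Assume A1–A4, and let $h$ vary over the range (F).*

(a) *If $V,V'$ are among $U$ and the coordinates of $X$, then $\tilde V_t-e_t^V\prec v^{1/2}$ and*
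$$n^{-1}\textstyle\sum_t\tilde V_t\tilde V_t'=E(e^Ve^{V'})+O_\prec(v+n^{-1/2}).$$

(b) *For $S\supseteq S_0$, the difference $R=n^{-1}\sum_t(\tilde U_t^2-e_t^2)$ satisfies $R\prec v+n^{-1/2}\Psi$. There is a $c_1>0$ such that, with probability tending to one, all such pairs $(S,h)$ satisfy*
$$R\ge c_1v-(\log n)^C(n^{-1/2}\Psi+n^{-3/4}).$$

(c) $0\le n^{-1}\sum_t\tilde U_t^2-CV(S,h)\le C\|E(e^Xd)\|^2+O_\prec(v^2+n^{-1})$.

**Proof of Lemma 1** All concentration bounds in this proof come from Lemma 2 below. Let $\Lambda(\eta)=1+|U|+\|X\|$, so that $\Lambda_t=\Lambda(\eta_t)\prec1$. By truncation, powers of $\Lambda$ change the second moment bounds below only by logarithmic factors and negligible terms. Let $l$ be a power of $\log n$, rounded up, such that $\beta(l)$ is negligible. Put
$$a(z,\eta)=K_h(z,Z)\{V-m^V(z)\}/D(z),\qquad b(z,\eta)=K_h(z,Z)/D(z)-1 .$$
For each $z$, these have mean zero, are bounded by $Ch^{-k}\Lambda$, and have second moments $O_\prec(h^{-k})$.

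Let $A_t^-(z)$, $A_t^0(z)$ and $A_t^+(z)$ be the sums of $n^{-1}a(z,\eta_i)$ over $i\le t-l$, over $0<|i-t|<l$ and over $i\ge t+l$. Put $A_t^*=A_t^-+A_t^+$, and define the $B_t$'s in the same way from $b$. Then $A_t^\pm,B_t^\pm\prec v^{1/2}$ and $A_t^0,B_t^0\prec v$. Evaluating at $z=Z_t$,
$$\tilde V_t=e_t^V-\frac{A_t^*+A_t^0}{1-n^{-1}+B_t^*+B_t^0}=e_t^V-A_t^*-A_t^0+A_t^*B_t^*+O_\prec(v^{3/2}). \tag{3}$$

*Linear terms.* In $n^{-1}\sum_te_t^{V'}A_t^-(Z_t)$, we may integrate out $\eta_t$ at a cost of $O_\prec(\sqrt{v/n})$. What remains is the average over $t$ of $n^{-1}\sum_{i\le t-l}\psi(\eta_i)$, where
$$\psi(\eta)=\int E(e^{V'}|Z_S=z)\,a(z,\eta)f_S(z)\,dz .$$
The function $\psi$ is centred and bounded by $C\Lambda$, so this average is $O_\prec(n^{-1/2})$. If $V=V'=U$ and $S\supseteq S_0$, then
$$\psi=U\,T(f_Sd/D)(Z)-T(f_Smd/D)(Z),$$
and the average is $O_\prec(n^{-1/2}\Psi+n^{-1})$. Time reversal gives the same bounds for $A_t^+$. Together with (3), this proves (a) and the first claim of (b).

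For (c), the difference equals $\xi^T\Gamma^{-1}\xi$, where $\Gamma=n^{-1}\sum\tilde X_t\tilde X_t^T$ and $\xi=n^{-1}\sum\tilde X_t\tilde U_t$. By (a), $\Gamma\ge\Sigma/2$ except with negligible probability, and $\xi=E(e^Xd)+O_\prec(v+n^{-1/2})$.

It remains to bound $R$ from below. Put $\bar h=n^{-1/(4Q)}$. If $h>\bar h$, then $v\le n^{-3/4}$ and the first claim of (b) suffices. So let $h\le\bar h$. By (3) and the bounds just obtained,
$$R=\frac1n\sum_tA_t^*(A_t^*+2e_tB_t^*)-\frac2n\sum_te_tA_t^0+O_\prec\big(v^{3/2}+\sqrt{v/n}+n^{-1/2}\Psi\big). \tag{4}$$

*Products of past and future.* Expand the future factor. For example,
$$\frac1n\sum_te_tA_t^-B_t^+=\frac1n\sum_i\Phi_i(\eta_i),\qquad \Phi_i(\eta)=\frac1n\sum_{t\le i-l}e_tA_t^-(Z_t)\,b(Z_t,\eta).$$
Each $\Phi_i$ is centred and is determined by the observations up to time $i-l$. It is $O_\prec(v^{1/2})$, because $n^{-1}\sum_tK_h(Z_t,z)\prec1$. This product is therefore $O_\prec(\sqrt{v/n})$. The same argument, with an extra factor $\Lambda(\eta)$ in the bound, covers $e_tB_t^-A_t^+$ and $A_t^-A_t^+$.

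*Products on the same side.* Integrating out $\eta_t$ costs $O_\prec(vn^{-1/2})$. It leaves the average over $t$ of $n^{-2}\sum H(\eta_i,\eta_{i'})$, where either $i,i'\le t-l$ or $i,i'\ge t+l$, and
$$H(\eta,\eta')=\int a(z,\eta)\{a(z,\eta')+2d(z)b(z,\eta')\}f_S(z)\,dz .$$
This kernel is centred in each argument. It satisfies $|H|\le C\Lambda\Lambda'\{K_h^*(Z,Z')+1\}$, where $K_h^*$ is the reflected kernel built from $\kappa*\kappa$.

The pairs with $|i-i'|\ge l$ contribute $O_\prec(\sqrt{v/n})$, by Lemma 2 applied first to the earlier index and then to the later one. The diagonal contributes $n^{-1}EH(\eta,\eta)+O_\prec(vn^{-1/2})$. Since $E(\epsilon|Z)=0$ and $\int K_h(z,Z)^2dz\ge ch^{-k}$,
$$EH(\eta,\eta)\ge\tfrac12\int Ea^2f_S-2\int d^2\,Eb^2f_S\ge h^{-k}(c\sigma^2-C\|d\|^2).$$
Here $\|d\|\to0$ as $h\to0$, by Lemma 3(a) below. So the diagonal contributes at least $cv$.

*Neighbouring times.* Both $K_h$ and $K_h^*$ are at most $Ch^{-k}(1+|z_1-z_1'|/h)^{-2}$. Hence the pairs with $0<|i-i'|<l$, and the second sum in (4), are bounded by $CvR_n$ for all $h\le\bar h$, where
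$$R_n=\frac1n\sum_{0<|i-t|<l}\Lambda_i\Lambda_t\{(1+|Z_{i,1}-Z_{t,1}|/\bar h)^{-2}+\bar h\}.$$
Let $\pi_j=E(1+|Z_{0,1}-Z_{j,1}|/\bar h)^{-4}$. By A3, $\pi_j\to0$ for each fixed $j\geq1$. Also $\pi_j\le C\bar h+\beta(j)$. Therefore
$$ER_n\le C\sum_{1\le j<l}(\pi_j^{1/2}+\bar h)\to0.$$
Finally, $(\log n)^C(v^{3/2}+\sqrt{v/n})\le o(v)+n^{-3/4}$, and (b) follows. ∎

**Lemma 2** *Assume A1–A3, and let $\mu$ be the law of $\eta_t$. Let each random function $\Phi_t$ be determined by $\{\eta_i:i\le t-l\}$, or let each be determined by $\{\eta_i:i\ge t+l\}$. Suppose that $\sup|\Phi_t|/\Lambda^4\prec x$ and $(\int\Phi_t^2d\mu)^{1/2}\prec y$. Then, over any interval of at most $n$ indices,*
$$\textstyle\sum_t\{\Phi_t(\eta_t)-\int\Phi_t\,d\mu\}\prec n^{1/2}y+x .$$

**Proof of Lemma 2** Absolute regularity is invariant under time reversal, so it suffices to treat the first case. Replace $\Phi_t$ by zero when it violates its bounds, and multiply it by the indicator of $\Lambda\le(\log n)^C$. For $C$ large, this alters the sum with probability at most $n^{-A}$, and the truncation alters the integrals by at most $xn^{-A}$.

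The total variation distance between $\mu$ and the law of $\eta_t$ given the observations up to $t-l$ has mean at most $\beta(l)$. Except with negligible probability, it is thus below $n^{-2}$ for all $t$. The first two conditional moments of $\Phi_t(\eta_t)$ then differ from the corresponding $\mu$-integrals by $O_\prec(xn^{-2})$ and $O_\prec(x^2n^{-2})$.

Within each residue class modulo $l$, the conditionally centred terms are martingale differences. Freedman (1975) shows that a martingale with increments bounded by $b$ exceeds $u$ in absolute value, while its conditional variances sum to at most $V$, with probability at most $2\exp\{-u^2/(2V+2bu)\}$. Apply this to the $l$ classes and add. ∎

One consequence will be used repeatedly. For the bounded deterministic functions $\phi,\phi'$ that occur below,
$$\frac1n\sum_t\big[\{U_t-\phi(Z_t)\}^2-\{U_t-\phi'(Z_t)\}^2\big]=\|g-\phi\|_f^2-\|g-\phi'\|_f^2+O_\prec\big(n^{-1/2}\|\phi-\phi'\|+n^{-1}\big). \tag{5}$$

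The next two lemmas are deterministic. With $\hat\phi_j$ denoting Fourier coefficients, define
$$\omega_h(\phi)^2=\sum_j\min(1,h^2|j|^2)|\hat\phi_j|^2,\qquad \tau(N)=\sum_{J=N,2N,4N,\dots}J^{-\alpha}\|(\Pi_{2J}-\Pi_J)g\| .$$
For fixed $\phi$, $\omega_h(\phi)\to0$ as $h\to0$. Call $\phi$ *$h$-regular* if $\|\partial^j\phi\|\le C_jh^{-|j|}$ for every multi-index $j$. The functions $m^V$ and $1/D$ satisfy these bounds even in the supremum norm, and $Tu$ is $h$-regular when $\|u\|\le1$.

**Lemma 3** *Assume A1–A5 and put $\alpha_1=\min(\alpha,1)$. In (a) and (b), $\phi$ is a function of $z_S$.*

(a) *For $|j|\le2$, $h^{|j|}\|\partial^j(W-T)\phi\|\le Ch^{\alpha_1}\omega_h(\phi)$. Moreover, $\|\phi-W\phi\|+h\|\nabla W\phi\|\le C\omega_h(\phi)$.*

(b) $\|\phi-W\phi\|\ge ch\,\omega_h(\phi)\ge ch^2\|\phi-\int\phi\|$.

(c) *Let $\alpha>0$ and $w\in C^\alpha$. If $\phi$ is $h$-regular and $hN\ge n^c$, then $\|\phi-\Pi_N\phi\|$ is negligible and, up to a negligible term,*
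$$\Big|\int(g-\Pi_Ng)\,w\phi\Big|\le C\tau(N)\|\phi\|.$$

**Proof of Lemma 3** (a) We have
$$D\,(W-T)\phi(z)=\frac12\iint K(u)K(u')\{f_S(z+hu)-f_S(z+hu')\}\{\phi(z+hu)-\phi(z+hu')\}\,du\,du'. \tag{6}$$
Applying $h^{|j|}\partial^j$ to the right side only replaces $K(u)K(u')$ by another Schwartz function. The first difference is at most $C(h|u-u'|)^{\alpha_1}$. By Parseval's identity, the second has norm at most $C(1+|u-u'|)\omega_h(\phi)$. Minkowski's inequality and the bounds on $1/D$ give the first claim. The second follows because $T$ has the multiplier $\hat K(\pi hj)$ and $1-\hat K(\xi)\asymp\min(1,|\xi|^2)$.

(b) By the symmetry of $K$,
$$\int f_SD\,(\phi-\textstyle\int\phi\displaystyle)(\phi-W\phi)=\frac12\iint K(u)f_S(z)f_S(z+hu)\{\phi(z)-\phi(z+hu)\}^2du\,dz\ge c\,\omega_h(\phi)^2 .$$
Now use the Cauchy–Schwarz inequality and $h\|\phi-\int\phi\|\le\omega_h(\phi)$.

(c) For every $A$ we have $\|\phi-\Pi_{N/2}\phi\|\le C_A(hN)^{-A}$, so $\phi$ may be replaced by $\Pi_{N/2}\phi$. Convolve $w$ with a rescaled even Schwartz function of integral one whose transform has compact support. This gives a function $w_J$ with frequencies at most $J/2$ and $\sup|w-w_J|\le CJ^{-\alpha}$. The product $w_J\Pi_{N/2}\phi$ is orthogonal to $(\Pi_{2J}-\Pi_J)g$. Summing over $J$ proves the claim. ∎

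We can now match every overfitted pair with a better pair that uses $S_0$. Primes denote the quantities belonging to $(S_0,h')$.

**Lemma 4** *Assume A1–A5. Suppose that the range is (U) and $s+\alpha>0$, or that the range is (F) and (2) holds. For large $n$, every pair $(S,h)$ with $S\supsetneq S_0$ and $h\in\mathcal H_k$ admits an $h'\in\mathcal H_q$ and a number $G^*\ge v$ such that, uniformly over these pairs,*

(a) $\|d\|_f^2-\|d'\|_f^2+c_1v\ge cG^*$;

(b) $v'+n^{-3/4}+n^{-1/2}(\Psi+\Psi'+\|m-m'\|)\le G^*/L_n$;

(c) $\|E(e^Xd)\|^2\le\{Ch^c+o(1)\}G^*$.

**Proof of Lemma 4** Suppose first that $\alpha=0$. Then (2) fails, so the range is (U) and $s>0$. Take $h'=\max\mathcal H_q$ and $G^*=v=n^{-o(1)}$, so that $v'\le v/L_n^3$. Since $\omega_h(g)\le C(hN+N^{-s})$ for every $N$, Lemma 3(a) gives $\|d\|+\|d'\|\le n^{-c}$. All three claims follow.

From now on $\alpha>0$. Note that $1/(2q+4)\le\lambda\le1/(q+5)$, and hence $4/(q+5)\le\gamma\le2/3$.

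*Step 1: choice of a frequency.* The function
$$F(N)=\|\Pi_Nd\|^2+h^4+v$$
is bounded, nondecreasing and at least $n^{-4/(q+5)}$. In the spirit of Lepski (1990), let $N_1$ be the largest power of two with $F(N)\ge L_n^2N^q/n$, and put $G=F(N_1)$. By maximality,
$$G\asymp L_n^2N_1^q/n,\qquad F(J)<L_n^2J^q/n\quad\text{for } J=2N_1,4N_1,\dots \tag{7}$$
Since $k\ge q+1$,
$$(hN_1)^q\ge cL_n^{-2}(nh^{q+4}+h^{-1})\ge cL_n^{-2}n^{1/(q+5)}.$$
Thus $m-\Pi_{N_1}m$ is negligible. For dyadic $J\ge N_1$, (7) and A5 then give
$$\|(\Pi_{2J}-\Pi_J)g\|\le C\min\{L_n(J^q/n)^{1/2},\,J^{-s}\}.$$
Split the sum defining $\tau(N_1)$ at $J=n^{1/(2s+q)}$. We find that $\tau:=\tau(N_1)+n^{-1}$ is at most $n^{-\min(p,1/2)+o(1)}$.

Under (F) we have $G\ge n^{-\gamma}$ and $2p>\gamma$. Under (U) we have $G=n^{-o(1)}$. So there is a $\delta_0>0$ such that
$$hN_1\ge n^{\delta_0},\qquad \tau\le n^{-\delta_0}G^{1/2},\qquad\text{and, under (F),}\quad\tau^2\le n^{-\gamma-\delta_0}. \tag{8}$$

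Put $g_1=\Pi_{N_1}g$ and $r_1=g-g_1$. Apply Lemma 3(c) with $w=f_S$ and with $\phi=Tu$ or $\phi=(m^i/D)Tu$, and take the supremum over $\|u\|\le1$. This gives
$$\|Wr_1\|+\|T(f_Sm^ir_1/D)\|\le C\tau\qquad(i=0,1). \tag{9}$$
Up to a negligible term, $g_1-m=\Pi_{N_1}d$. Hence $\|g_1-m\|+\Psi\le CG^{1/2}$.

Since $\|g_1-\int g\|$ stays away from zero, Lemma 3(b) yields
$$ch^2\le\|g_1-Wg_1\|\le\|\Pi_{N_1}d\|+C\tau.$$
By (8) it follows that
$$G\le C(\|\Pi_{N_1}d\|^2+v). \tag{10}$$

Next, $E(X|Z_S)$ is $\alpha_1$-Hölder, so it differs from $m^X$ by $O(h^{\alpha_1})$. By Lemma 3(c), both $\int r_1f\chi$ and $\int r_1fm^X$ are $O(\tau)$. Writing $d=(g_1-m)+r_1$, we get
$$\|E(e^Xd)\|^2\le C(h^{2\alpha_1}G+\tau^2). \tag{11}$$

Fix a positive $\delta\le\min(1,\alpha_1\delta_0)$, small enough for Step 2. Steps 2 and 3 treat complementary cases.

*Step 2: the range is (F) and $N_1^{1+\alpha_1}h^2<n^\delta$.* We keep the bandwidth, taking $h'=h$ and $G^*=v$. By (7),
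$$nG\le n^{C\delta}h^{-2q/(1+\alpha_1)},$$
where $C$ does not depend on $\delta$. As $G\ge h^4$, this forces $h\le n^{C\delta-\lambda}$, and therefore $v\ge n^{-\gamma-C\delta}$. Furthermore,
$$\frac{h^{2\alpha_1}G}{v}\le n^{C\delta}h^{q+1+2\alpha_1-2q/(1+\alpha_1)},\qquad \frac{G}{nv^2}\le n^{C\delta}h^2,\qquad \frac{v'}v\le h .$$
The first exponent of $h$ is positive. This is clear if $\alpha_1=1$, and otherwise it follows from $(4+2\alpha)\lambda>\gamma$. For $\delta$ small, (8) now gives
$$h^{2\alpha_1}G+\tau^2+(G/n)^{1/2}+v'+n^{-3/4}\le n^{-c}v. \tag{12}$$

Let $u=m-m'$. Integration over the coordinates in $S\setminus S_0$ turns $D$ into $D'$ and $mD$ into $m'D'$. Thus $m'$ is the $D$-weighted average of $m$ over those coordinates. This has two consequences.

First, $\|g_1-m'\|\le C\|g_1-m\|$. With (9) for the primed pair, this gives $\|u\|+\Psi'\le CG^{1/2}$.

Second, $\int(g_1-m')uD=0$. Since $|f_S-D|\le Ch^{\alpha_1}$, Lemma 3(c) gives, up to a negligible term,
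$$|\langle d',u\rangle_f|\le\Big|\int(g_1-m')u(f_S-D)\Big|+|\langle r_1,u\rangle_f|\le C(h^{\alpha_1}G^{1/2}+\tau)\|u\| .$$
Hence
$$\|d\|_f^2-\|d'\|_f^2=\|u\|_f^2-2\langle d',u\rangle_f\ge-C(h^{2\alpha_1}G+\tau^2).$$
Together with (11) and (12), this proves (a)–(c).

*Step 3: the range is (U), or $N_1^{1+\alpha_1}h^2\ge n^\delta$.* We shrink the bandwidth. Choose $c_0\le1$ so that $\hat K(\pi\xi)\ge1/2$ for $|\xi|_\infty\le c_0$. Take $h'=c_0/N_1$ and $G^*=G$. By (7), $v'\asymp G/L_n^2$. Since $v\le G\le C$, this shows that $h'\in\mathcal H_q$ for either range. Claim (c) follows from (8) and (11).

Let $N_2\asymp n^{\delta/(4q)}N_1$ be a power of two, and put
$$g_2=\Pi_{N_2}g,\qquad r_2=g-g_2,\qquad d_2=g_2-m,\qquad \rho=n^{\delta/8}G^{1/2}.$$
The bound (9) holds for $r_2$ at both $(S,h)$ and $(S_0,h')$. By (7), $\|d_2\|+\|g_2-Wg_2\|\le C\rho$. Lemma 3(b) then gives
$$\omega:=\omega_h(g_2)\le C\min(1,\rho/h).$$

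Let $T'$ act on all coordinates in $S$. This does not alter its action on functions of $z_{S_0}$. We have the identity
$$g_2-m'-(I-T')d_2=(I-T')Wr_2-W'r_2+(I-T')(W-T)g_2+(I-T')Tg_2-(W'-T')g_2 .$$
The first two terms on the right have norm $O(\tau)$. For the other three, Lemma 3(a) and a comparison of Fourier multipliers give
$$\begin{aligned}
\|(I-T')(W-T)g_2\|&\le C(h'/h)^2h^{\alpha_1}\omega,\\
\|(I-T')Tg_2\|&\le C(h'/h)^2\|(I-T)g_2\|\le C(h'/h)^2(\rho+h^{\alpha_1}\omega),\\
\|(W'-T')g_2\|&\le Ch'^{\alpha_1}\big(\|g_2-Wg_2\|+h'\|\nabla Wg_2\|\big)\le Ch'^{\alpha_1}(\rho+h'\omega/h).
\end{aligned}$$
By (8), the total is at most $Cn^{-\delta}\rho+Ch'^{1+\alpha_1}\omega/h$. The last term is also $O(n^{-\delta}\rho)$. Under (F) this follows from $\omega\le C\rho/h$ and the hypothesis of this step. Under (U) it follows from (8), $\omega\le C$ and $\rho\ge n^{-o(1)}$. Thus
$$\|g_2-m'-(I-T')d_2\|\le Cn^{-\delta}\rho. \tag{13}$$
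In particular, $\|g_2-m'\|$, $\|m-m'\|$ and $\Psi'$ are $O(\rho)$. Since $G\ge n^{-2/3}$, we have $n^{-1/2}\rho\le n^{-1/24}G$, and (b) follows.

Positive definiteness enters now. As $0\le\hat K\le1$, every $\phi$ satisfies
$$\|(I-T')\phi\|^2+\|T'\phi\|^2\le\|\phi\|^2.$$
Take $\phi=f_S^{1/2}d_2$. Commuting $f_S^{1/2}$ with $T'$ costs at most $Ch'^{\alpha_1}\rho$ in norm. Also $\|T'd_2\|\ge\frac12\|\Pi_{N_1}d\|$. Combining these facts with (13),
$$\|d_2\|_f^2-\|g_2-m'\|_f^2\ge c\|\Pi_{N_1}d\|^2-Cn^{-\delta}\rho^2 .$$
The left side differs from $\|d\|_f^2-\|d'\|_f^2$ by $2\langle r_2,m-m'\rangle_f$, which is $O(\tau\rho)$ by Lemma 3(c). Both $n^{-\delta}\rho^2$ and $\tau\rho$ are $o(G)$, so (10) gives (a). ∎

These lemmas lead to the main result.

**Theorem 1** *Under A1–A5, $\Pr(\hat S=S_0)\to1$ in each of the following cases:*

(a) *the range is (U) and $s+\alpha>0$;*

(b) *the range is (F) and (2) holds.*

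**Proof of Theorem 1** By Lemma 1(a), uniformly in $(S,h)$,
$$CV(S,h)=\sigma^2+\min_x\big\{x^T\Sigma x+\|d-(\chi-m^X)^Tx\|_f^2\big\}+o_p(1).$$
Since $\chi-m^X$ is bounded, the minimum lies between $c\|d\|^2$ and $C\|d\|^2$.

Fix $h_*>0$. The norm $\|d\|$ is bounded away from zero if $S\not\supseteq S_0$, by A1. It is also bounded away from zero if $S\supseteq S_0$ and $h>h_*$, by Lemma 3(b). It tends to zero for the pair $(S_0,\min\mathcal H_q)$. So, with probability tending to one, this pair beats all of the former ones by a fixed margin.

Now let $S\supsetneq S_0$ and $h\le h_*$, and take $h'$ and $G^*$ from Lemma 4. Combine Lemma 1(b), Lemma 1(c), (5) and Lemma 4. With probability tending to one, all such pairs satisfy
$$CV(S,h)-CV(S_0,h')\ge\|d\|_f^2-\|d'\|_f^2+c_1v-\{Ch_*^c+o(1)\}G^*\ge\{c-Ch_*^c-o(1)\}G^* .$$
The constants do not depend on $h_*$. For $h_*$ small, the right side eventually exceeds $n^{-3/4}$. ∎

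## 3 Limits to consistency

The smoothness conditions of Theorem 1 cannot be relaxed, except possibly on the boundary of the region (2).

**Theorem 2** (a) *Let $1\le q<Q$, let $\kappa$ satisfy A4, and let $s,\alpha\in[0,2]$ satisfy $\min\{2p,(4+2\alpha)\lambda\}<\gamma$. There is a model satisfying A1–A5, with independent observations and standard normal errors, in which the range (F) gives $\liminf_n\Pr(\hat S=S_0)=0$.*

(b) *If $Q\ge2$, no sequence of estimators of $S_0$ is consistent in all models with independent observations that satisfy A1–A3.*

**Proof of Theorem 2** (a) Increasing a vanishing index slightly, we may assume $s,\alpha>0$. For a small $\delta>0$ define
$$N=n^{1/(2s+q)+\delta},\ A=N^{-s}\quad\text{if }2p<\gamma,\qquad\quad N=n^{\lambda+4\delta},\ A=N^{-2}\quad\text{otherwise}.$$
Let $\mathcal I=[n^{-\lambda-3\delta},n^{-\lambda}]$. For $\delta$ small enough and $h\in\mathcal I$,
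$$hN\ge n^\delta,\qquad (nh^{q+1})^{-1}\le n^{-\gamma+(3q+3)\delta},\qquad A^2N^{-2\alpha}\ge n^{-\gamma+(3q+4)\delta}. \tag{14}$$

*The model.* Take disjoint closed intervals $I_j\subset(1/4,3/4)$. Take smooth nonzero functions $\phi_j,\phi_j^*$ supported inside $I_j$, with $\phi_j^*=1$ near the support of $\phi_j$. Let $w,w^*$ be smooth 1-periodic functions of mean zero such that $\int_0^1ww^*=1$ and $w^*$ is locally constant near the support of $w$.

For a rapidly increasing sequence $n_j$, put $\ell_j=(\log n_j)^{-2}$. With $N$ and $A$ evaluated at $n_j$, define
$$r_j(x)=\ell_jA\,\phi_j^*(x)w^*(Nx),\qquad\psi_j(x)=\ell_jN^{-\alpha}\phi_j(x)w(Nx),\qquad\nu_j(x)=\ell_j\sum_JJ^{-\alpha}\cos(\pi Jx),$$
where $J$ runs over the powers of two in $[n_j^{\lambda+2\delta},n_j]$. With $r=\sum_j r_j$ and $\psi=\sum_j\psi_j$, let
$$g(z)=r(z_1)+\sum_{i=2}^q\cos(\pi z_i),\qquad f(z)=\Big\{1+\sum_j\nu_j(z_2)\Big\}\{1+\psi(z_1)\cos(\pi z_{q+1})\}.$$
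The first factor of $f$ is omitted if $q=1$. Let $X$ and $\epsilon$ be standard normal, independent of each other and of $Z$. Then $E(e^Xd)=0$.

We let $n_j$ grow so fast that $g\in C^s$, $f\in C^\alpha$ and $f\ge1/4$, and that the following hold at $n=n_j$.

- The terms of index above $j$ sum to at most $e^{-n}$ in the supremum norm, so they can be ignored.
- The terms of index below $j$, and $\phi_j,\phi_j^*$, have derivatives up to order $j$ bounded by $\log n$. Also $n_{j-1}\le\log n$ and $\|\phi_j\|\ge1/\log n$.
- For $i<j$, the distance between $I_i$ and $I_j$ is at least $1/\log n$, and $r$ is constant within distance $1/\log n$ of each point of the support of $\psi_i$.

Fix $n=n_j$. Put
$$\bar g=g-r_j,\qquad \zeta=\ell_j^2AN^{-\alpha},\qquad CV^\circ=n^{-1}\sum_t\{U_t-\bar g(Z_t)\}^2.$$
We suppress negligible terms. If $hN\ge n^{\delta/2}$, repeated integration by parts shows that $r_j$, $\psi_j$ and $r_j\psi_j-\zeta\phi_j$ are annihilated by $T$. They also integrate to zero against $\bar g$ and against all functions that are $h$-regular in $z_1$.

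*The true subset.* We use the subscript 0 for $(S_0,h)$ and put $\rho=\|\bar g-W_0\bar g\|_f$. The density $f_{S_0}$ does not involve $z_1$, so $m_0=W_0\bar g+Tr_j$.

If $hN\ge n^{\delta/2}$, then
$$\|d_0\|_f^2-\|r_j\|_f^2=\rho^2,\qquad \Psi_0+\|m_0-\bar g\|\le C\rho.$$
Otherwise the first expression is at least $\rho^2/2-CA^2$, and the second is at most $C(\rho+A)$. In that case either $A^2=o(v_0)$ or $A^2=n^{-4\lambda-16\delta}$, according to the choice of $N$.

By Lemma 1 and (5), with probability tending to one,
$$CV(S_0,h)-CV^\circ\ge c(\rho^2+v_0)-n^{-4\lambda-\delta}\qquad\text{for all }h\in\mathcal H_q. \tag{15}$$
At $h_0=n^{-\lambda-\delta}$ the term $\nu_j$ is smoothed out, and Taylor's formula gives $\rho\prec h_0^2$. Also $v_0\le h_0^4$ there. So, with probability tending to one,
$$CV(S_0,h_0)-CV^\circ\le n^{-4\lambda-\delta}. \tag{16}$$

*One more regressor.* Let $S_1=S_0\cup\{q+1\}$ and $h\in\mathcal I$, and write $y=\hat\kappa(\pi h)\cos(\pi z_{q+1})$. Since $f$ is a product and $g$ is additive,
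$$u:=m_1-m_0=y\,\frac{T(r\psi)-Tr\,T\psi}{1+y\,T\psi}=\zeta y\,T\phi_j .$$
For the last equality, write the numerator as in (6). The terms $\psi_i$ with $i<j$ drop out, because $r$ is locally constant around their supports. The term $\psi_j$ gives $\zeta T\phi_j$, and $T\phi_j\,T\psi$ is negligible.

Integrating first over $z_{q+1}$, we obtain
$$\|u\|_f^2=\tfrac12\zeta^2\hat\kappa(\pi h)^2\|T\phi_j\|^2,\qquad\langle d_0,u\rangle_f=\tfrac12\zeta^2\hat\kappa(\pi h)\int\phi_jT\phi_j .$$
Therefore
$$\|d_1\|_f^2-\|d_0\|_f^2=-\{\tfrac12+o(1)\}\zeta^2\|\phi_j\|^2.$$
Writing $d_1=(\bar g-m_1)+r_j$ and using $|r_j\psi_j|\le C\zeta$ gives $\Psi_1\le C(\rho+\zeta)$.

If $\rho^2\le n^{-4\lambda}$, then $n^{-1/2}\rho\le n^{-\gamma}$, because $\lambda\ge1/(2q+4)$. Hence Lemma 1, (5) and (14) show that, with probability tending to one,
$$CV(S_1,h)\le CV(S_0,h)-n^{-\gamma+\delta}\qquad\text{for all }h\in\mathcal I\text{ with }\rho^2\le n^{-4\lambda}. \tag{17}$$

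*Conclusion.* If $\lambda=1/(q+5)$, then $4\lambda=\gamma$. In this case (15)–(17) give $CV(S_1,h_0)<\inf_hCV(S_0,h)$.

Otherwise $q\ge2$ and $4\lambda=(2+2\alpha)/(2+2\alpha+q)$. We show that the roughness $\nu_j$ keeps the bandwidth of the true subset inside $\mathcal I$. For $h>n^{-\lambda}$, Lemma 3(b) gives $\rho^2\ge cn^{-4\lambda}$.

For $h<n^{-\lambda-3\delta}$, fix $c_0>0$ so small that $\hat\kappa'(x)\le-cx$ on $[0,2\pi c_0]$. Choose a power of two $J$ with $c_0/2\le hJ\le c_0$. This frequency occurs in $\nu_j$. The coefficient of $\cos\{\pi(J+1)z_2\}$ in $D_0(W_0\bar g-\bar g)$ equals
$$\tfrac12\ell_jJ^{-\alpha}\{\hat\kappa(\pi h(J+1))-\hat\kappa(\pi hJ)\}.$$
Hence $\rho\ge c\ell_jh^{1+\alpha}$, and
$$\rho^2+v_0\ge c\ell_j^2\{h^{2+2\alpha}+(nh^q)^{-1}\}\ge c\ell_j^2n^{-4\lambda}.$$

By (15) and (16), every $h$ with $CV(S_0,h)\le CV(S_0,h_0)$ has $\rho^2+v_0\le Cn^{-4\lambda-\delta}$. It therefore lies in $\mathcal I$, and (17) applies to it. In both cases $\Pr(\hat S=S_0)\to0$ along the sequence $n_j$.

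(b) Let $\theta=0$, let $X$ be independent normal noise, and let the coordinates of $Z$ after the second be independent and uniform. Let $Y\in\{-1,1\}$. Call a model *null* if $(Y,Z_1,Z_2)$ has density
$$\tfrac12\{1+yg(z_1)\}\{1+\psi(z_1)\cos\pi z_2\},\qquad |g|,|\psi|\le\tfrac12 .$$
Set $g(x)=x/2$ and $\psi=0$ on $[t_1,1]$, where $t_1=1/2$. Every null model extending this choice has $S_0=\{1\}$.

Suppose that an estimator $\check S$ is always consistent, and that $g,\psi$ have been fixed on $[t_j,1]$. Complete the density by $\frac12(1+\frac14y\cos\pi z_2)$ for $z_1<t_j$. The resulting model satisfies A1–A3 with $S_0=\{1,2\}$. Under it, $\Pr(\check S=\{1\})<1/8$ at some sample size $n_j\ge j$.

Now cut $(0,t_j)$ into equal cells, and set $g=\psi=\pm1/2$ on them with independent fair signs. On the event that no cell contains two observations, averaging over the signs reproduces the law of the sample just considered. The complementary event has probability below $1/8$ if the cells are small. So some choice of signs gives a null model with $\Pr(\check S=\{1\})<1/4$ at $n_j$.

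Keep this choice on $[t_{j+1},1]$, where $t_{j+1}=t_j/(4n_j)$, and continue. Later changes affect the sample of size $n_j$ with probability at most $1/4$. The limiting model is null and has $\Pr(\check S=\{1\})<1/2$ at every $n_j$, a contradiction. ∎

## 4 Consistency for the parametric regressors

The second step is the Monte Carlo cross validation of Shao (1993). Compute $(\tilde Y_t,\tilde X_t)$ with the subset $\hat S$ and the bandwidth $h=(L_n/n)^{1/|\hat S|}$. Draw $b$ construction sets $\mathcal C\subset\{1,\dots,n\}$ of size $n_c$, independently and uniformly.

For $M\subseteq\{1,\dots,P\}$, let $\hat\theta_{\mathcal C,M}$ be the least squares coefficient of $\tilde Y_t$ on $\tilde X_{t,M}$ over $t\in\mathcal C$. The estimator $\hat M$ minimises
$$MCCV(M)=\frac1{b(n-n_c)}\sum_{\mathcal C}\sum_{t\notin\mathcal C}(\tilde Y_t-\tilde X_{t,M}^T\hat\theta_{\mathcal C,M})^2 .$$
One further assumption is needed.

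**A6** $E(\epsilon_t^2|X_t,Z_t)>0$ a.s., $L_n\le n_c\le L_n^{3/2}$ and $L_n\le b\le n^C$.

**Theorem 3** *Under A6 and the conditions of either part of Theorem 1, $\Pr(\hat S=S_0,\ \hat M=M_0)\to1$.*

**Proof of Theorem 3** By Theorem 1 we may replace $\hat S$ by $S_0$. Let $u=X-E(X|Z_{S_0})$ and $\Gamma^0=Euu^T\ge\Sigma$. By Lemmas 1(a) and 3(a),
$$\Gamma=n^{-1}\textstyle\sum_t\tilde X_t\tilde X_t^T\to\Gamma^0$$
in probability. Since $s+\alpha>0$, we have $\|E(e^Xd)\|\le Ch^{\alpha_1}\|d\|\le n^{-c}$. Therefore $n^{-1}\sum\tilde X_t\tilde U_t\prec1/L_n$.

Let $\hat e_t$ be the full-sample least squares residuals for $M$, and let $RSS_M$ be their mean square. It follows that
$$RSS_M-RSS_{M_0}=O_\prec(L_n^{-2})\quad\text{if }M\supseteq M_0,\qquad RSS_M-RSS_{M_0}\ge c-o_p(1)\quad\text{otherwise}. \tag{18}$$

Let $\Gamma_{\mathcal C}$ and $\xi_{\mathcal C}$ be the averages over $\mathcal C$ of $\tilde X_{t,M}\tilde X_{t,M}^T$ and $\tilde X_{t,M}\hat e_t$. The estimator $\hat\theta_{\mathcal C,M}$ differs from the full-sample estimator by $\Gamma_{\mathcal C}^{-1}\xi_{\mathcal C}$. All summands are $O_\prec(1)$, and Hoeffding's (1963) inequality for bounded variables remains valid under sampling without replacement. Applied conditionally on the data, it shows that $\Gamma_{\mathcal C}-\Gamma_M$ and $\xi_{\mathcal C}$ are $O_\prec(n_c^{-1/2})$.

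The validation sum of squares is the total sum minus a construction part of order $O_\prec(n_c)$. Therefore
$$\frac{n-n_c}n\,MCCV(M)=RSS_M+\frac1b\sum_{\mathcal C}\xi_{\mathcal C}^T\Gamma_M^{-1}\xi_{\mathcal C}+O_\prec(n_c^{-3/2}).$$
The middle term is $O_\prec(1/n_c)$, so (18) eliminates every $M\not\supseteq M_0$.

Given the data, $\xi_{\mathcal C}$ has mean zero and covariance
$$\frac{n-n_c}{n_c(n-1)}\,\Omega_M,\qquad \Omega_M=\frac1n\sum_t\hat e_t^2\tilde X_{t,M}\tilde X_{t,M}^T.$$
By truncation and Hoeffding's inequality over the $b$ draws, the middle term equals $n_c^{-1}\{\mathrm{tr}(\Gamma_M^{-1}\Omega_M)+o_p(1)\}$. For $M\supseteq M_0$, Lemmas 1(a), 2 and 3(a) show that this trace converges in probability to
$$t(M)=E\{\epsilon^2u_M^T(\Gamma_M^0)^{-1}u_M\}.$$
By Gram–Schmidt orthogonalisation, each index added to $M$ increases the quadratic form by the square of a variable of unit variance. So A6 gives $t(M)>t(M_0)$ for $M\supsetneq M_0$. In (18), the term $O_\prec(L_n^{-2})$ is $o_p(1/n_c)$, so these sets are eliminated as well. ∎

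## References

Avramidis, P. (2003). Selecting regressors in partially linear models: A technical report. London School of Economics.

Candès, E., Y. Fan, L. Janson, and J. Lv (2018). Panning for gold: "model-X" knockoffs for high dimensional controlled variable selection. *J. Roy. Statist. Soc. B 80*, 551–577.

Cheng, B. and H. Tong (1992). On consistent nonparametric order determination and chaos. *J. Roy. Statist. Soc. B 54*, 427–449.

Ferraty, F. and P. Hall (2014). An algorithm for nonlinear, nonparametric model choice and prediction. arXiv:1401.8097.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab. 3*, 100–118.

Gao, J. and H. Tong (2004). Semiparametric non-linear time series model selection. *J. Roy. Statist. Soc. B 66*, 321–336.

Hall, P., Q. Li, and J. S. Racine (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. *Rev. Econ. Statist. 89*, 784–789.

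Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc. 58*, 13–30.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl. 35*, 454–466.

Manage, S., Y. S. Wang, and M. T. Wells (2026). Nonparametric regression via tree-guided feature aggregation. arXiv:2605.26653.

Schuster, E. F. (1985). Incorporating support constraints into nonparametric estimators of densities. *Comm. Statist. Theory Methods 14*, 1123–1136.

Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist. 48*, 1514–1538.

Shao, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc. 88*, 486–494.

Speckman, P. (1988). Kernel smoothing in partial linear models. *J. Roy. Statist. Soc. B 50*, 413–436.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

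Yao, Q. and H. Tong (1994). On subset selection in non-parametric stochastic regression. *Statistica Sinica 4*, 51–70.

Zhang, P. (1991). Variable selection in nonparametric regression with continuous covariates. *Ann. Statist. 19*, 1869–1882.
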